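# Power Prediction with Nonnegative Effects: Minimax Exponents and a $(\log p)^3$ Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $p$ independent z-scores $X_j\sim N(\mu_j,1)$, we want to predict the expected fraction of rejections, at a fixed threshold, in an experiment $n$ times larger. Sarkar (2010) gave a Fourier estimator with mean squared error $p^{-1/n}$, up to logarithms. For arbitrary effects this exponent cannot be improved, and uniformly consistent prediction requires $n=o(\log p)$.

We determine how much better one can do when the effects are known to be nonnegative and are otherwise arbitrary, for $n$ bounded away from 1. Uniformly consistent prediction is then possible if and only if $n=o(\log^3p)$. In this range the minimax risk is $p^{-(1+o(1))\gamma_n^*}$, where $\gamma_n^*\asymp n^{-1/3}$ is given by a variational formula. When a fraction between $p^{-1/2}$ and $1/2$ of the scores may be outliers, we find the minimax risk up to constant factors, uniformly in $n$. It is attained by an explicit Fourier estimator, and its exponent is determined by a complex root of $\zeta-\tan\zeta=\pi/(2n)$.

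## 1 Introduction

A study that tests thousands of hypotheses is often a pilot for a larger one. Before paying for $n$ times as many subjects, the investigator wants to know what fraction of the hypotheses the larger study will reject. Sarkar (2010) called the expectation of this fraction the future positive rate, PR. He estimated it from $p$ independent z-scores with mean squared error $O(p^{-1/n}/\log^2p)$ for fixed $n$, and proposed to study the minimax risk of the problem.

The exponent $1/n$ deteriorates quickly, but it cannot be improved without information about the effects. Often their direction is known. A screen may look only for enrichment, for example, and the effects in Sarkar's own simulations are all positive. Knowing the sign places the faint effects, which make prediction hard, at the edge of the parameter space. We find out what this is worth. For a fixed threshold and $n$ bounded away from 1, the results are as follows.

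- *An explicit estimator.* For nonnegative effects and fixed $n$, a Fourier estimator with a complex kernel has risk at most $p^{-\gamma_n+o(1)}$. The exponent satisfies $\gamma_n>1/n$, and $\gamma_n\sim(3/(2\pi^2n))^{1/3}$ as $n\to\infty$. For instance, $\gamma_{100}\approx0.12$, which is about the exponent available at $n=8$ without the sign.

- *The minimax risk with outliers.* If a fraction $\tau\in[p^{-1/2},1/2]$ of the scores may be arbitrary, this estimator, tuned to $\tau$, is minimax up to a constant that does not depend on $p$, $n$ or $\tau$ (Theorem 4.1).

- *The minimax exponent without outliers.* In the exact Gaussian model with $n=o(\log^3p)$, the minimax risk is $p^{-(1+o(1))\gamma_n^*}$, where $\gamma_n<\gamma_n^*<1.38\gamma_n$ (Theorem 4.2). Outside this range of $n$, no estimator is uniformly consistent (Corollary 4.1).

Earlier work is reviewed in §2. The model and the estimator are described in §3, and the main results are in §4. Numerical values of the exponent are in §5, open questions in §6, and the longer proofs in §7.

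## 2 Review

Sarkar's method extends the Fourier estimator of the proportion of non-null effects due to Jin (2008). Cai and Jin (2010) found minimax rates for that proportion, and we borrow their device of perturbing a heavy-tailed distribution of effects. General linear functionals in deconvolution are treated by Butucea and Comte (2009) and Pensky (2017). Faridani (2024) estimates the power gained by enlarging every study in a literature, at a polynomial rate and allowing for publication bias. Kim and Sen (2026) obtain optimal polynomial exponents for the related problem of recovering a Gaussian-smoothed mixing distribution. These results do not use the sign of the effects.

The closest work that does is Carpentier, Delattre, Roquain and Verzelen (2021). They estimate the smallest of $p$ normal means using the empirical Laplace transform and Chebyshev polynomials. When a fixed fraction of the means is shifted upwards, they prove the minimax rate $(\log p)^{-3/2}$, against $(\log p)^{-1/2}$ in the two-sided problem. Our horizon reflects the same resolution, since PR depends on effects of size $n^{-1/2}$. In power prediction, however, a constant factor in the resolution changes the risk by a power of $p$. The exponents therefore require exact solutions of the underlying extremal problems.

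The analytic tools are classical. The estimator comes from the Carleman–Goluzin–Krylov formula for analytic continuation (Aizenberg, 1993). The lower bounds are two-point arguments in the manner of Donoho and Liu (1991) and, with outliers, Chen, Gao and Ren (2018). Orlitsky, Suresh and Wu (2016) established an analogous, logarithmic, horizon for predicting unseen species.

## 3 Methodology

### 3.1 Gaussian model with nonnegative effects

Let $\mathcal G_+$ be the set of all probability distributions on $[0,\infty)$. The effects $\mu_j$ are i.i.d. from $G\in\mathcal G_+$, and an atom at 0 represents the true nulls. The future statistic is $Y_j\sim N(\sqrt n\mu_j,1)$, and hypothesis $j$ is rejected if $|Y_j|>t$. Thus
$$PR(G)=1-\int\Psi\,dG,\qquad \Psi(u)=\Phi(t-\sqrt nu)-\Phi(-t-\sqrt nu).$$
We observe $X_1,\dots,X_p$ i.i.d. from $(1-\tau)\,G*\phi+\tau Q$, where $\phi$ is the standard normal density and $Q$ is arbitrary. The second term covers outliers, including effects of the wrong sign. Define
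$$\mathcal R(p,n,\tau)=\inf_{\hat T}\sup_{G\in\mathcal G_+,\,Q}E[\hat T-PR(G)]^2 .$$
Throughout, $t>0$ and $n_0>1$ are fixed, $n\ge n_0$ and $p\ge4$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $t$ and $n_0$.

Our upper bounds use only independence. They also hold when each $\mu_j$ has its own law $G_j\in\mathcal G_+$ and $G=p^{-1}\sum G_j$. Our lower bounds also hold when $G$ must have a density, by smoothing the two hypotheses slightly. Hence the results apply to Sarkar's class $\mathcal G_1$ restricted to nonnegative effects.

For comparison, we record what the standard Fourier argument gives when the sign is unknown.

**Proposition 3.1** *If $\tau=0$ and $G$ ranges over all distributions on $\mathbb R$, the minimax risk is at least $c\exp(-\ell-C\sqrt\ell)$, where $\ell=n^{-1}\log p$.*

The proof is in §7.7.

### 3.2 A Fourier approach in the half-plane

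Write $z=x+iy$, $\mathbb H=\{x>0\}$ and $\psi(z)=\frac12(1-|z|^2)_+$. Put
$$H(z)=\frac1{2\pi}\int_{-1}^1\frac{1-s^2}{z-is}\,ds=\frac1\pi\Big[(1+z^2)\arctan\frac1z-z\Big].$$
This function is analytic in $\mathbb H$, and bounded and continuous on $\overline{\mathbb H}$. Its real part is the Poisson integral of $\psi(iy)$, and
$$H'(z)=\frac2\pi\Big[z\arctan\frac1z-1\Big]=-\frac2\pi\int_0^1\frac{s^2\,ds}{z^2+s^2}.\tag{3.1}$$
With $z=\cot\zeta$, the saddle point equation $H'(z)=z/n$ becomes
$$\zeta-\tan\zeta=\frac\pi{2n},\tag{3.2}$$
and at a solution $H(z)-z^2/(2n)=\zeta/\pi$.

**Lemma 3.1** *For $n>1$, equation (3.2) has exactly one root $\zeta_n$ with $0<\operatorname{Re}\zeta_n<\pi/2$ and $\operatorname{Im}\zeta_n<0$. It is continuous in $n$, it satisfies $\operatorname{Re}\zeta_n>\pi/(2n)$, and $n^{1/3}\zeta_n\to(3\pi/2)^{1/3}e^{-i\pi/3}$ as $n\to\infty$.*

*Proof:* With $\zeta=(a-ib)/2$, the equation reads
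$$\cos a=\frac{2\sinh b}b-\cosh b,\qquad \frac\pi n=a-\frac{b\sin a}{\sinh b}.\tag{3.3}$$
The first right side is $1-b^2/6-\cdots$, a series in $b^2$ whose nonconstant coefficients are all negative. So the first equation defines a continuous $b(a)>0$ on $(0,\pi]$. The second right side is then positive, tends to 0 as $a\to0$, and equals $\pi$ at $a=\pi$. This gives a root, with $a>\pi/n$. As $n\to\infty$ we get $a\to0$, $b\sim\sqrt3a$ and $\pi/n\sim2a^3/3$.

The tangent maps our half-strip conformally onto an open quadrant. There $\arctan v-v$ has derivative $-v^2/(1+v^2)$, whose imaginary part has a fixed sign. Since the quadrant is convex, the function is injective. Uniqueness and continuity follow. □

Define
$$\gamma_n=\frac2\pi\operatorname{Re}\zeta_n,\qquad \kappa_n=\frac2{\sqrt n}\operatorname{Re}\cot\zeta_n .\tag{3.4}$$
To obtain bounds uniform in $n$, we rescale. Given a tuning parameter $L\ge1$, let
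$$\eta=n^{-1/3},\quad N=\eta L,\quad \sigma=\sqrt L/\eta,\quad H_\eta(z)=\eta^{-1}H(z/\eta),\quad S(z)=H_\eta(z)-z^2/2 .$$
The point $w=\eta\cot\zeta_n$ satisfies $S'(w)=0$. Both $H_\eta$ and $w$ extend continuously to $\eta=0$, with $H_0(z)=2/(3\pi z)$. So $w$ stays in a compact subset of the open first quadrant for $\eta\in[0,n_0^{-1/3}]$. We have $\gamma_nL\asymp N$ and
$$A:=\exp\{-N\operatorname{Re}S(w)+t\sqrt N\operatorname{Re}w\}=\exp\{(-\gamma_nL+\kappa_nt\sqrt L)/2\}.$$
Let $\Gamma$ be the vertical line through $w$.

**Lemma 3.2** *For $z\in\Gamma$, $\ \operatorname{Re}S(z)\ge\operatorname{Re}S(w)+c(|y|-\operatorname{Im}w)^2$.*

*Proof:* By symmetry take $y>0$. By (3.1), $\partial_y\operatorname{Re}S=y(1-J)$, where
$$J=\frac{4x}\pi\int_0^1\frac{s^2\,ds}{|z^2+\eta^2s^2|^2},\qquad \partial_yJ=-\frac{16xy}\pi\int_0^1\frac{s^2(|z|^2-\eta^2s^2)}{|z^2+\eta^2s^2|^4}\,ds .$$
The last integral is positive. This is clear for $\eta=0$. For $\eta>0$, the integrand changes sign once on $(0,\infty)$, from positive to negative, and the substitution $\eta s\mapsto|z|^2/(\eta s)$ shows that its integral over $(0,\infty)$ is zero.

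Thus $\partial_yJ<0$, while $J(w)=1$. By compactness, $|1-J|\ge c\min(1,|y-\operatorname{Im}w|)$ on $\Gamma$, uniformly in $\eta$. Integrating in $y$ proves the claim. □

For a finite measure $\nu$ on $[0,\infty)$, write $\|\nu\|$ for its total variation and $F_\nu(z)=\int e^{-\sigma uz}d\nu(u)$. Direct calculation gives
$$K(z):=\sigma\int\Psi(u)e^{\sigma uz}du=e^{Nz^2/2}\,\frac{2\sinh(t\sqrt Nz)}z .$$
By Fourier inversion, on any vertical line in $\mathbb H$,
$$\Psi(u)=\frac1{2\pi}\int e^{-\sigma uz}K(z)\,dy,\qquad \int\Psi\,d\nu=\frac1{2\pi}\int F_\nu(z)K(z)\,dy.\tag{3.5}$$

We now use the sign of the effects. Let $m(z)=z/(1+z)^2$. For $u\ge0$, the function $g(z)=m(z)e^{-\sigma uz+NH_\eta(z)}$ is analytic and $O(1/|z|)$ in $\mathbb H$. Cauchy's formula gives $g(z)=(2\pi)^{-1}\int g(is)(z-is)^{-1}ds$. Solving for $e^{-\sigma uz}$ and inserting the result in (3.5), we get
$$\Psi(u)=\int_{\mathbb R}e^{-i\sigma us+NH_\eta(is)}k(s)\,ds\qquad(u\ge0),\tag{3.6}$$
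where
$$k(s)=\frac{m(is)}{4\pi^2}\int_\Gamma\frac{e^{-NH_\eta(z)}K(z)}{m(z)(z-is)}\,dy .$$
We estimate the part $|s|\le\eta$ of (3.6) without bias and discard the rest. That is, we set
$$f(v)=\int_{-\eta}^\eta e^{-i\sigma vs+\sigma^2s^2/2+NH_\eta(is)}k(s)\,ds,$$
which is real by symmetry, and let $\widehat{PR}_L$ be $1-p^{-1}\sum_jf(X_j)$, truncated to $[0,1]$.

## 4 Estimation of PR

### 4.1 Estimating PR with outliers

The first lemma bounds the bias and the size of $f$. The second gives a matching perturbation.

**Lemma 4.1** *If $N\ge1$, then*
$$\sup_{u\ge0}|f*\phi(u)-\Psi(u)|\le CA/N,\qquad \|f\|_\infty\le Ce^{L/2}A/N .$$

**Lemma 4.2** *There is a constant $N_0$ such that, for $N\ge N_0$, some real measure $\nu$ on $[0,\infty)$ of total mass zero satisfies*
$$\|\nu\|\le1,\qquad\|\nu*\phi\|_1\le e^{-L/2},\qquad\Big|\int\Psi\,d\nu\Big|\ge cA/N .$$

The proofs are in §7.2 and §7.3.

**Theorem 4.1** *Fix $t>0$ and $n_0>1$. For all $n\ge n_0$, $p\ge4$ and $p^{-1/2}\le\tau\le1/2$, with $L=\log(1/\tau^2)$,*
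$$\mathcal R(p,n,\tau)\asymp\frac{\exp(-\gamma_nL+\kappa_nt\sqrt L)}{(1+\gamma_nL)^2},$$
*and $\widehat{PR}_L$ attains this order. In particular, for every $G\in\mathcal G_+$ and every outlier fraction between $0$ and $p^{-1/2}$,*
$$MSE(\widehat{PR}_{\log p})\le C\,\frac{p^{-\gamma_n}\,e^{\kappa_nt\sqrt{\log p}}}{(1+\gamma_n\log p)^2}.$$

*Proof:* The stated rate is of order $A^2/(1+N)^2$, which is of order 1 when $N$ is bounded. So for the upper bound we may assume $N\ge1$. By Lemma 4.1, the risk is at most
$$CA^2/N^2+C(\tau^2+p^{-1})\|f\|_\infty^2\le CA^2/N^2 .$$

For the lower bound, let $N\ge N_0$ and take $\nu$ from Lemma 4.2. Then $G_0=|\nu|+(1-\|\nu\|)\delta_0$ and $G_1=G_0+\nu$ lie in $\mathcal G_+$. The positive and negative parts of $(1-\tau)\nu*\phi$ have equal mass, at most $\tau$. Adding a common measure to both, we can write them as $\tau Q_0$ and $\tau Q_1$ for probability distributions $Q_0,Q_1$. The pairs $(G_0,Q_0)$ and $(G_1,Q_1)$ give the data the same law. Hence $\mathcal R\ge\frac14(\int\Psi\,d\nu)^2\ge cA^2/N^2$.

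If $N<N_0$, apply Lemma 4.2 with the larger parameter $N_0/\eta$ in place of $L$. The same argument gives $\mathcal R\ge c$. □

### 4.2 Estimating PR without outliers

In the exact Gaussian model, large negative scores are very rare. The Laplace transform of $G$ can therefore also be estimated at points inside $\mathbb H$, and this raises the exponent further.

Let $U$ be the least superharmonic majorant of $\psi$ on $\mathbb H$. This function does not depend on $p$, $n$ or $t$. Define
$$\gamma_n^*=\sup_{x>0}\ \min_{y\in\mathbb R}\Big\{2U(x+iy)+\frac{y^2-x^2}n\Big\}.\tag{4.1}$$
Since $U\le1/2$, we have $\gamma_n^*\le1$. Let $D=\{z\in\mathbb H:U(z)=\psi(z)\}$.

**Lemma 4.3**

*(a) With $R^2=(1-8/(3\pi^2))^{-1}<1.38$,*
$$\operatorname{Re}H(z)<U(z)\le\min\{\operatorname{Re}H(z)+2x/\pi,\ R^2\operatorname{Re}H(z/R)\}.$$
*Consequently $\gamma_n<\gamma_n^*\le R^2\gamma_n$ for all $n>1$.*

*(b) The function $U$ is $C^1$. There is a measure $\lambda$ with bounded density, carried by $D\subset\{|z|<1\}$, such that*
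$$U(z)=\operatorname{Re}H(z)+\int\log\Big|\frac{z+\bar\omega}{z-\omega}\Big|\,d\lambda(\omega).\tag{4.2}$$

*(c) For every $x>0$, the function $r\mapsto U(x+i\sqrt r)$ is convex on $[0,\infty)$.*

The proof is in §7.4. We use a minimum distance estimator. With $L=\log p$, put
$$\hat F(z)=\frac1p\sum_{j=1}^pe^{-\sigma zX_j-\sigma^2z^2/2},\qquad d(F)=\sup_{\xi\in\overline{\mathbb H},\ |\xi|\le1}|F(\eta\xi+\eta/L)|\,e^{L\psi(\xi)} .$$
Choose $\hat G$ from a countable weakly dense subset of $\mathcal G_+$ so that $d(\hat F-F_{\hat G})\le1+\inf_Gd(\hat F-F_G)$.

**Theorem 4.2** *Fix $t>0$ and $n_0>1$, and let $\tau=0$. For $n_0\le n\le\log^3p$,*
$$\sup_{G\in\mathcal G_+}E[PR(\hat G)-PR(G)]^2\le e^{C\sqrt{\gamma_n\log p}}\Big(\frac{\log^2p}p\Big)^{\gamma_n^*}.\tag{4.3}$$
*Along every sequence of pairs $(p,n)$ with $n\ge n_0$ and $n/\log^3p\to0$,*
$$\mathcal R(p,n,0)=p^{-(1+o(1))\gamma_n^*}.$$

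The proof is in §7.5 and §7.6. Comparing the two theorems for fixed $n$, an outlier fraction of $p^{-1/2}$ already costs a power of $p$.

**Corollary 4.1** *Fix $t>0$, let $p\to\infty$ and let $n=n_p\ge n_0$. Then $\mathcal R(p,n,0)\to0$ if and only if $n=o(\log^3p)$.*

*Proof:* Sufficiency follows from $\gamma_n^*\asymp n^{-1/3}$. Suppose that $\mathcal R(p,n,0)\to0$ along a sequence on which $\gamma_n^*\log p$ is bounded. Choose $p'\ge p$ so that $\gamma_n^*\log p'$ tends to infinity but is $o(\log(1/\mathcal R(p,n,0)))$. Then $\mathcal R(p',n,0)\le\mathcal R(p,n,0)$ contradicts Theorem 4.2 for the pairs $(p',n)$. □

Both theorems and the corollary also hold for the one-sided rule $Y_j>t$. In the proofs, replace $2\sinh(t\sqrt Nz)$ by $e^{t\sqrt Nz}$ in $K$.

## 5 Numerical values

Solving (3.3) gives the following values of $\gamma_n$, rounded to two decimals.

| $n$ | 2 | 4 | 8 | 100 |
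|---|---|---|---|---|
| Arbitrary effects: $1/n$ | 0.50 | 0.25 | 0.125 | 0.01 |
| Nonnegative effects: $\gamma_n$ | 0.64 | 0.44 | 0.32 | 0.12 |

The table compares exponents only. At moderate $p$, the factor $e^{\kappa_nt\sqrt{\log p}}$ and the constants also matter.

## 6 Further research

Two questions remain open in the model without outliers. We have no closed form for $\gamma_n^*$. Also, Theorem 4.2 determines only the leading term of the logarithm of the risk, whereas Theorem 4.1 determines the order of the risk itself. Progress on either question seems to require a precise description of the set $D$.

## 7 Appendix

### 7.1 Two auxiliary bounds

**Lemma 7.1** *Let $L\ge1$ and $\Lambda\ge N\ge1$. Let $B$ be analytic near $\overline{\mathbb H}$, with $|B(z)|\le C\min(|z|^3,|z|^{-1})$ on $\overline{\mathbb H}$ and $\|B'(i\cdot)\|_2\le C\Lambda$. Then $Be^{-NH_\eta}=F_\nu$ for a complex measure $\nu$ on $[0,\infty)$ of total mass zero, and*
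$$\|\nu\|\le C\sqrt\Lambda,\qquad\|\nu*\phi\|_1\le C\sqrt\Lambda\,e^{-L/2},\qquad\int(1+v^2)|\nu*\phi(v)|^2dv\le C\sigma\Lambda^2e^{-L}.$$

*Proof:* The function $Be^{-NH_\eta}$ lies in the Hardy space $H^2(\mathbb H)$. By the Paley–Wiener theorem, it is the transform of a square integrable density $\nu$ on $[0,\infty)$. Let $g(y)=B(iy)e^{-NH_\eta(iy)}$. We use the Carlson–Beurling inequality $\|\nu\|\le C(\|g\|_2\|g'\|_2)^{1/2}$, which is unaffected by the scale $\sigma$.

Clearly $\|g\|_2\le C$. For $|y|\ge2\eta$, (3.1) gives $|H_\eta'(iy)|\le C/y^2$. For $|y|\le2\eta$, we have $|B(iy)|\le C\eta^3$ and $H_\eta'(iy)=\eta^{-2}H'(iy/\eta)$, and $H'$ has only logarithmic singularities. So $\|(BH_\eta')(i\cdot)\|_2\le C$ and $\|g'\|_2\le C\Lambda$. This bounds $\|\nu\|$. The total mass is $g(0)=0$.

The transform of $\nu*\phi$ is $\tilde g=ge^{-\sigma^2y^2/2}$. Since $L\ge1$,
$$|e^{-NH_\eta(iy)-\sigma^2y^2/2}|=e^{-\max(L,\sigma^2y^2)/2}\le e^{-L/2}\min\{1,C(\eta/|y|)^3\}.$$
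As $\sigma^2\eta^3=N$, the extra term $\sigma^2y\tilde g$ in $\tilde g'$ has modulus at most $CNe^{-L/2}|B(iy)|/y^2$. Hence $\|\tilde g\|_2\le Ce^{-L/2}$ and $\|\tilde g'\|_2\le C\Lambda e^{-L/2}$. The Carlson–Beurling inequality and Plancherel's theorem give the last two bounds. □

**Lemma 7.2** *Let $N\ge1$, $cN^{-1/2}\le x\le C$ and $b\le C$. Suppose that on the line $\operatorname{Re}z=x$ we have $|F|\le2e^{-NW}$, where $W\ge0$ and $W+(y^2-x^2)/2\ge b$. Then $\int|FK|\,dy\le e^{-Nb+C\sqrt N}$.*

*Proof:* The integrand is at most $4x^{-1}e^{t\sqrt Nx}\exp(-N\max\{b,(y^2-x^2)/2\})$. □

### 7.2 Proof of Lemma 4.1

By Lemma 3.2, $\int_\Gamma(1+|z|)^3|e^{-NH_\eta}K|\,dy\le CAN^{-1/2}$. On $\Gamma$ we have $|m(z)|^{-1}\le C(1+|z|)$ and $|z-is|\ge c(1+|s|)/(1+|z|)$. Therefore
$$|k(s)|\le\frac{CAN^{-1/2}|s|}{(1+|s|)^3},\qquad|k'(s)|\le\frac{CAN^{-1/2}}{(1+|s|)^3}.\tag{7.1}$$
Let $\theta(s)=\operatorname{Im}H_\eta(is)$. Since $N\operatorname{Re}H_\eta(is)=\frac12(L-\sigma^2s^2)_+$, we have for real $v$ and $u\ge0$
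$$f(v)=e^{L/2}\int_{|s|<\eta}e^{i(N\theta(s)-\sigma vs)}k(s)\,ds,$$
$$\Psi(u)-f*\phi(u)=\int_{|s|>\eta}e^{i(N\theta(s)-\sigma us)}k(s)\,ds .$$
By (3.1),
$$\frac{\pi\eta^2}2\theta'(s)=\begin{cases}-1+\sum_{j\ge1}(s/\eta)^{2j}/(2j-1),&|s|<\eta,\\[2pt] \sum_{j\ge1}(\eta/s)^{2j}/(2j+1),&|s|>\eta.\end{cases}$$
Differentiating and keeping the term $j=1$ gives $|\theta''(s)|\ge c\min(|s|,|s|^{-3})$ for $|s|\ne\eta$.

Van der Corput's lemma (Stein, 1993, Chapter VIII) states that if $|\varphi''|\ge b$ inside an interval $I$, then
$$\Big|\int_Ie^{i\varphi}k\Big|\le Cb^{-1/2}\Big(\sup_I|k|+\int_I|k'|\Big).$$
Apply it on the intervals $2^j\le|s|\le2^{j+1}$, $j\in\mathbb Z$, cut at $\pm\eta$. By (7.1), each contributes at most $CAN^{-1}2^{-|j|/2}$, uniformly in $u$ and $v$. Summing over $j$ proves both bounds. □

### 7.3 Proof of Lemma 4.2

Apply Lemma 7.1 with $B(z)=z^3(z-\bar w)/(1+z)^5$ and $\Lambda=N$, and divide the resulting measure by $\sqrt N$. We obtain $\nu$ with $\|\nu\|\le C$, $\|\nu*\phi\|_1\le Ce^{-L/2}$ and
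$$\int\Psi\,d\nu=\frac1{2\pi\sqrt N}\int_\Gamma\frac{B(z)}z\,e^{-NS(z)+t\sqrt Nz}\big(1-e^{-2t\sqrt Nz}\big)\,dy .$$
Because $B(\bar w)=0$, Lemma 3.2 shows that the lower half of $\Gamma$ contributes $O(AN^{-3/2})$.

On the upper half, substitute $z=w+is/\sqrt N$ and put $\beta=-S''(w)$. Then $|\beta|\le C$, and $\operatorname{Re}\beta\ge c$ by Lemma 3.2. That lemma also provides a dominating function $Ce^{-cs^2}$. So as $N\to\infty$, uniformly in $\eta$,
$$\frac NA\Big|\int\Psi\,d\nu\Big|=\Big|\frac{B(w)}{2\pi w}\int e^{-\beta s^2/2+its}ds\Big|+o(1)=\Big|\frac{B(w)\,e^{-t^2/(2\beta)}}{w\sqrt{2\pi\beta}}\Big|+o(1).$$
The main term is bounded below by compactness. Take the real or the imaginary part of $\nu$ and multiply it by a small constant. □

### 7.4 Proof of Lemma 4.3

We use the following standard facts about the least superharmonic majorant of a bounded, continuous, nonnegative function (Doob, 1984; Shiryaev, 1978, Chapter 3). The function $U$ is continuous, and it is harmonic off $D$. It is the increasing limit of the sequence $\psi_0=\psi$, $\psi_{j+1}=\sup_{s\ge0}P_s\psi_j$, where $P_s$ is the semigroup of planar Brownian motion killed on leaving $\mathbb H$.

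(a) The minimum principle gives $U\ge\operatorname{Re}H$. Since $H(1/2)<0.29<\psi(1/2)$, the superharmonic function $U-\operatorname{Re}H$ is not identically zero. It is therefore positive.

For $z\in\mathbb H$ with $|z|\le1$, the number $\zeta=\arctan(1/z)$ satisfies $\operatorname{Re}\zeta\ge\pi/4$ and $y\operatorname{Im}\zeta\le0$. By (3.1), $\partial_x\operatorname{Re}H\ge x/2-2/\pi$ there. Integrating from $iy$ gives
$$\operatorname{Re}H(z)\ge\frac{1-|z|^2}2+\frac34x^2-\frac2\pi x\ge\frac{R^{-2}-|z|^2}2\qquad(|z|\le1).$$
Hence $\operatorname{Re}H(z)+2x/\pi$ and $R^2\operatorname{Re}H(z/R)$ are harmonic majorants of $\psi$, and so of $U$.

By the three lines theorem, $x\mapsto\min_y\operatorname{Re}S(x+iy)$ is concave. It lies below $x\mapsto\operatorname{Re}S(x+i\operatorname{Im}w)$. By Lemma 3.2 the two functions agree at $\operatorname{Re}w$, where the second has derivative zero. So the maximum of the first is $\operatorname{Re}S(w)$. This means that replacing $U$ by $\operatorname{Re}H$ in (4.1) gives $\gamma_n$. By scaling, replacing it by $R^2\operatorname{Re}H(\cdot/R)$ gives $R^2\gamma_n$. The bounds on $\gamma_n^*$ follow, and the lower one is strict because the minimum over $y$ is attained.

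(b) As $U>0$, we have $D\subset\{|z|<1\}$. The continuous function $U-(1-|z|^2)/2$ is nonnegative, vanishes on $D$, and is subharmonic off $D$. It is therefore subharmonic in $\mathbb H$. Thus $0\le-\Delta U\le2$, which implies $U\in C^1$.

By (a), $U-\operatorname{Re}H$ is bounded and tends to zero on the imaginary axis. The Riesz decomposition gives (4.2) with $\lambda=-\Delta U/(2\pi)$.

(c) The function $\psi$ is convex in $y^2$, and this property is preserved by suprema, mixtures and limits. The operator $P_s$ is the product of a positive kernel in $x$ and a Gaussian convolution in $y$. So it suffices to check the convolution.

Let $\varphi$ be bounded and convex on $[0,\infty)$, and let $Z\sim N(0,1)$. Then $E\varphi((y+\sqrt sZ)^2)=Ea_I$, where $a_j=E\varphi(s\chi^2_{1+2j})$ and $I$ is Poisson with mean $y^2/(2s)$. The variables $\chi^2_{1+2j}$ can be built from i.i.d. nonnegative increments, so $a_j$ has nonnegative second differences. The second derivative of $Ea_I$ in the Poisson mean is an average of these differences. □

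### 7.5 Proof of Theorem 4.2: upper bound

Put $U_\eta(z)=\eta^{-1}U(z/\eta)$. As $\eta\to0$,
$$\eta^{-1}\log\Big|\frac{z+\eta\bar\omega}{z-\eta\omega}\Big|\to2\operatorname{Re}\omega\,\operatorname{Re}\frac1z,\tag{7.2}$$
uniformly for $|\omega|\le1$ and $z$ in compact subsets of $\mathbb H$. By (4.2), $U_\eta$ therefore extends continuously to $\eta=0$, with $U_0=c_*\operatorname{Re}(1/z)$ for some $c_*\ge2/(3\pi)$. Define
$$M_\eta(x)=\min_y\Big\{U_\eta(x+iy)+\frac{y^2-x^2}2\Big\},\qquad M_\eta^*=\sup_{x>0}M_\eta(x),$$
so that $\gamma_n^*=2\eta M_\eta^*$.

**Lemma 7.3** *Let $\eta\in[0,n_0^{-1/3}]$.*

*(a) $M_\eta^*$ is positive and continuous in $\eta$. It is attained, and all maximizers lie in $[c,C]$.*

*(b) For each $x$ the minimizer $y(x)\ge0$ is unique and continuous in $x$, and $M_\eta$ is differentiable. At a maximizer $x_*$, the point $x_*+iy(x_*)$ is not in $\eta D$.*

*Proof:* (a) The function $M_\eta(x)$ is jointly continuous, and it is concave in $x$ by the three lines theorem for subharmonic functions. By Lemma 4.3(a), $U_\eta\le C/x$, so $M_\eta(x)\to-\infty$ as $x\to\infty$. For $y>\eta$ we have $U_\eta(x+iy)\to0$ as $x\to0$. Hence
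$$\limsup_{x\to0}M_\eta(x)\le\eta^2/2<\operatorname{Re}S(w)\le M_\eta^*,$$
by Lemmas 3.1 and 3.2. So for each $\eta$ the maximizers form a compact interval in $(0,\infty)$. Concavity, continuity and compactness in $\eta$ give the remaining claims.

(b) For $\eta>0$, the gradient of $U_\eta$ at a point of $\eta D$ is $-n(x,y)$. For $\eta=0$, the set $\eta D$ does not meet $\mathbb H$.

The function $r\mapsto U_\eta(x+i\sqrt r)+r/2$ is convex. Suppose that it is minimal on an interval $[r_1,r_2]$ with $r_1<r_2$. Its slope is nonnegative for $r>r_1$, whereas at a point of $\eta D$ the slope is $(1-n)/2<0$. So the ray $r>r_1$ misses $\eta D$. On this ray the function is real analytic, and hence constant. This is impossible, since it is at least $r/2$.

The minimizer is thus unique, and therefore continuous. By Danskin's envelope theorem, $M_\eta'(x)=\partial_xU_\eta(x+iy(x))-x$. At $x_*$ this gives $\partial_xU_\eta=x_*>0$, which excludes $\eta D$. □

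We now prove (4.3). Here $L=\log p$ and $N\ge1$. The statistic $\hat F$ is unbiased for $F_G$. Because the effects are nonnegative,
$$E|\hat F(z)-F_G(z)|^2\le p^{-1}e^{-\sigma^2(x^2-y^2)}Ee^{-2\sigma xX_1}\le p^{-1}e^{\sigma^2|z|^2}\qquad(x\ge0).$$
Let $Z=d(\hat F-F_G)$. The mean value inequality on discs of radius $1/L$ gives
$$Z^2\le CL^2\iint_{\xi\in\mathbb H,\ |\xi|\le3}|(\hat F-F_G)(\eta\xi)|^2e^{L(1-|\xi|^2)}\,d^2\xi .$$
Therefore $EZ^2\le CL^2$.

Put $F=F_{\hat G}-F_G$ and $\alpha=1-2L^{-1}\log(1+Z)$. We claim that
$$|PR(\hat G)-PR(G)|\le e^{-\alpha NM_\eta^*+C\sqrt N}.\tag{7.3}$$
This is trivial if $\alpha\le1/N$ or $F\equiv0$. Otherwise use $|F|\le2$ and $d(F)\le2(1+Z)$. They show that the superharmonic function $-L^{-1}\log|F(\eta\xi+\eta/L)/2|$ majorizes $\alpha\psi(\xi/\sqrt\alpha)$. By minimality, it majorizes $\alpha U(\xi/\sqrt\alpha)$. Lemma 7.2 then applies on the line $x=\sqrt\alpha\,x_*+\eta/L$, with $b=\alpha M_\eta^*-C/L$. Together with (3.5), this proves (7.3).

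The square of the right side of (7.3) is $e^{C\sqrt N}((1+Z)^2/p)^{\gamma_n^*}$. Since $\gamma_n^*\le1$, Jensen's inequality gives (4.3). □

### 7.6 Proof of Theorem 4.2: lower bound

It suffices to treat subsequences along which $\eta$ converges, say to $\bar\eta\ge0$. Write $M=M_{\bar\eta}$ and $M^*=M^*_{\bar\eta}$. Fix $\rho\in(0,1)$ and take $L=(1+\rho)\log p$. Then $N\to\infty$, and eventually $\sigma\le L^{3/2}$.

*Step 1: a family of perturbations.* Choose $O(L)$ points $\omega_j\in D$ with $\operatorname{Re}\omega_j\ge1/L$ such that $L^{-1}\sum_j\delta_{\omega_j}\to\lambda$ weakly. For example, take a typical sample from the normalized measure $\lambda$ and discard the points that are too close to the axis. Put
$$V(\xi)=\operatorname{Re}H(\xi)+\frac1L\sum_j\log\Big|\frac{\xi+\bar\omega_j}{\xi-\omega_j}\Big|\ \ge\operatorname{Re}H(\xi)\ge0 .$$
The logarithmic kernel becomes continuous when truncated at a large height. Since $\lambda$ has bounded density, the truncation changes (4.2) by a uniformly small amount. So $V\ge U-o(1)$ uniformly on compact subsets of $\mathbb H$. Near the axis, $V\ge\psi-2\operatorname{Re}\xi/\pi$ by Lemma 4.3(a). Hence
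$$V\ge\psi-o(1)\quad\text{uniformly on }\mathbb H.\tag{7.4}$$
Off $D$ no truncation is needed, and $V\to U$ locally uniformly. Using (7.2) when $\bar\eta=0$, we obtain in all cases
$$\eta^{-1}V(z/\eta)\ge U_{\bar\eta}(z)-o(1)\ \text{ locally uniformly on }\mathbb H,\qquad \eta^{-1}V(z/\eta)\to U_{\bar\eta}(z)\ \text{ for }z\notin\bar\eta D.\tag{7.5}$$

For $0\le h\le1$, let
$$B_h(z)=\frac{z^3e^{-Nhz}}{(1+z)^4}\prod_j\frac{z-\eta\omega_j}{z+\eta\bar\omega_j},\qquad F_h=B_he^{-NH_\eta}.$$
On the imaginary axis the product has modulus one. Its derivative has modulus $\sum_j2\eta\operatorname{Re}\omega_j/|iy-\eta\omega_j|^2$. This is at most $CN/y^2$ for $|y|\ge2\eta$, and at most $CL^2/\eta$ everywhere. Since $\eta^3\cdot L^2/\eta=N^2$, Lemma 7.1 applies with $\Lambda=N^2$.

Thus $F_h=F_{\nu_h}$, where $\nu_h$ has total mass zero and $\|\nu_h\|\le CN$. The measure $\nu_h$ is $\nu_0$ translated to the right by $Nh/\sigma$.

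*Step 2: the perturbations are invisible.* Let $q=\nu_h*\phi$. For $x>0$, Plancherel's theorem gives
$$\int|q(v)|^2e^{-2\sigma xv}dv=\frac\sigma{2\pi}\int|F_h(x+iy)|^2e^{\sigma^2(x^2-y^2)}dy .$$
Multiply by $\sigma e^{-2\sigma^2x^2}$ and integrate over $x>0$. For $v<0$ we have $\int_0^\infty e^{-2sv-2s^2}ds\ge ce^{v^2/2}$. Also $|F_h(z)|\le e^{-LV(z/\eta)}$. By (7.4),
$$\int_{-\infty}^0\frac{|q|^2}\phi\le CL\iint_{\mathbb H}e^{-L(2V(\xi)+|\xi|^2)}d^2\xi\le e^{-(1-o(1))L}.$$
Combining this with the last bound of Lemma 7.1, we get, uniformly in $h$,
$$\int_{-\infty}^0\frac{|q|^2}\phi+\int_0^\infty(1+v^2)|q(v)|^2dv=o(1/p).\tag{7.6}$$

*Step 3: one of them moves PR.* For real $h$, define
$$T(h)=\int\Psi(u+Nh/\sigma)\,d\nu_0(u)=\frac1{2\pi}\int F_0(z)K(z)e^{-Nhz}dy .$$
By (7.5) and Lemma 7.2, for each fixed $x>0$ and uniformly in $h$,
$$|T(h)|\le e^{-N(M(x)+hx-o(1))}.\tag{7.7}$$
Let $x_*$ be the largest maximizer of $M$, and put $x_1=x_*+\varepsilon$ and $x_2=x_*+2\varepsilon$. By Lemma 7.3, $M'(x_*)=0$, and we can fix $\varepsilon\in(0,1)$ so small that
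$$M(x_2)+\rho\varepsilon\ge M^*\qquad\text{and}\qquad z_1:=x_1+iy(x_1)\notin\bar\eta D .$$
Note that $M(x_1)<M^*$. By Fubini's theorem and (7.5),
$$\Big|N\int T(h)e^{Nhz_1}dh\Big|=|F_0(z_1)K(z_1)|=e^{-N(M(x_1)+o(1))}.$$
Apply (7.7) with $x=x_*$ on $h<0$, and with $x=x_2$ on $h>\rho$. Each of these ranges contributes at most $e^{-N(M^*-o(1))}$ to the left side, which is negligible. Hence some $h\in[0,\rho]$ satisfies
$$\Big|\int\Psi\,d\nu_h\Big|=|T(h)|\ge e^{-N(M(x_1)+\rho x_1+o(1))}\ge e^{-N(M^*+C\rho)}\tag{7.8}$$
for large $N$.

*Step 4: two hypotheses.* For this $h$, let $\nu$ be the real or the imaginary part of $\nu_h/(C_1N)$, whichever has the larger $|\int\Psi\,d\nu|$. Choose $C_1$ so that $\|\nu\|\le1/3$. Let $\Pi$ be the half-Cauchy law on $[0,\infty)$, and set
$$G_0=|\nu|+\tfrac13\Pi+\big(\tfrac23-\|\nu\|\big)\delta_0,\qquad G_1=G_0+\nu .$$
Both lie in $\mathcal G_+$. We have $G_0*\phi\ge\phi/3$ everywhere, and $G_0*\phi(v)\ge c/(1+v^2)$ for $v\ge0$. By (7.6), $\chi^2(G_1*\phi,G_0*\phi)=o(1/p)$.

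By the two-point bound (Tsybakov, 2009, Theorem 2.2), a $\chi^2$ divergence of at most $C/p$ implies a minimax risk of at least $c[PR(G_1)-PR(G_0)]^2$. With (7.8), this gives
$$\log\frac1{\mathcal R(p,n,0)}\le2(1+\rho)(M^*+C\rho+o(1))\,\eta\log p .$$
Finally, $\gamma_n^*=2\eta(M^*+o(1))$ and $M^*>0$ by Lemma 7.3(a). Letting $\rho\to0$ completes the proof. □

### 7.7 Proof of Proposition 3.1

Fix a smooth nonzero function $g\ge0$ supported in $(0,\pi/t)$. Let $b$ be the least multiple of $2\pi/t$ exceeding $\sqrt\ell+1$. Define a real measure $\nu$ by its Fourier transform $\hat\nu(\xi)=c_0\,g(|\xi|/\sqrt n-b)$. It has total mass zero, and $\|\nu\|\le1/2$ for a small constant $c_0$. By Parseval's identity,
$$\int\Psi\,d\nu=\frac{2c_0}\pi\int g(s)\frac{\sin ts}{b+s}e^{-(b+s)^2/2}ds\ge ce^{-\ell/2-C\sqrt\ell}.$$
Let $G_0$ be $|\nu|$ plus $1-\|\nu\|$ times the Cauchy law, and let $G_1=G_0+\nu$. Then
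$$\chi^2(G_1*\phi,G_0*\phi)\le C\int(1+v^2)(\nu*\phi)^2dv\le C\int_{|\xi|\ge\sqrt{\log p}+1}(1+\xi^2)e^{-\xi^2}d\xi\le\frac Cp .$$
The two-point bound gives the result. □
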